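\documentclass[pre,aps]{revtex4}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{pf}{\par\noindent\emph{Proof.} }{\hfill$\square$\par\medskip}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Po}{\mathrm{Po}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}

\title{Random hypergraph bicoloring and random NAE-SAT have the same threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that, for every $k\ge3$, the bicoloring of random $k$-uniform
hypergraphs and random not-all-equal $k$-SAT have the same
satisfiability threshold, in the standard ensembles with independent
constraints. They also have the same ground-state energy density, and
the same free energy density at every positive temperature. One
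inequality between the thresholds was known. The other rests on a
general theorem about diluted models with Poissonian connectivity and
bounded interactions. If such a model has a finite symmetry group and
satisfies the convexity condition of the interpolation method, then its
free energy density does not change when an independent random symmetry
is applied to each leg of each interaction. The results extend to any
number of colors.
\end{abstract}

\maketitle

\section{Introduction}

A bicoloring of a hypergraph gives each vertex one of two colors so
that no hyperedge is monochromatic. In the random problem there are $N$
vertices and $M=\lfloor\alpha N\rfloor$ independent hyperedges, each a
uniformly chosen $k$-tuple of distinct vertices. With Ising spins as
colors, the Hamiltonian is
\begin{equation}\label{ham}
\cH(\sigma)=\sum_{a=1}^{M}
\one\{g_{a,1}\sigma_{i(a,1)}=\dots=g_{a,k}\sigma_{i(a,k)}\},
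\end{equation}
where every $g_{a,j}$ equals $+1$. If the $g_{a,j}$ are instead
independent uniform signs, Eq.~(\ref{ham}) defines random not-all-equal
satisfiability (NAE-$k$-SAT). Each problem loses its solutions at a
critical density, which we call $\alpha_c^{\rm col}(k)$ and
$\alpha_c^{\rm NAE}(k)$ respectively.

Castellani, Napolano, Ricci-Tersenghi and Zecchina \cite{CNRZ} studied
bicoloring for $k=3$ by the cavity method. They found an instability of
the paramagnet at $\alpha_s=3/2$, predicted $\alpha_c\simeq2.105$, and
computed the ground-state energy above the threshold. All their ensemble
calculations use order parameters that are invariant under the exchange
of the two colors. With such order parameters the signs drop out of the
cavity equations, so the calculations apply equally to NAE-3-SAT.

This leaves open a way of improving on them. A symmetry of the
Hamiltonian can be broken spontaneously. The cavity fields of a state
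could have zero mean and still have a skewed distribution. Random signs
average out such a skewness, whereas a hypergraph is sensitive to it, so
bicoloring could have a higher energy and a lower threshold than
NAE-SAT. The local geometry does not settle the matter: the signs can be
gauged away on a tree, but the hypergraph has an extensive number of
independent loops. In the present work we show that there is no such
effect, at any density or temperature. No hypothesis is made on the
pattern of replica symmetry breaking.

The closest known result is due to Zakharov \cite{Zakharov}, who proved
that both thresholds exist for all $k\ge3$ and that
$\alpha_c^{\rm col}(k)\le\alpha_c^{\rm NAE}(k)$. The second moment
method gives the same lower bound for the two problems \cite{AM}, but
the finer bounds collected in Ref.~\cite{Zakharov} differ. For NAE-SAT
one has
\begin{equation}\label{naebounds}
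\alpha_c^{\rm NAE}(3)\ge1.514,\qquad
\alpha_c^{\rm NAE}(k)=2^{k-1}\ln2-\frac{\ln2}{2}-\frac14+o_k(1),
\end{equation}
by Refs.~\cite{ACIM} and \cite{COP} respectively. The corresponding
lower bounds for bicoloring are $3/2$ \cite{AM} and
$2^{k-1}\ln2-\ln2-o_k(1)$ \cite{COZ}. For $k$-SAT, it was recently shown
that polarizing the signs within each clause does not move the threshold
\cite{Polar}. A hyperedge is a pair of opposite polarized clauses on the
\emph{same} variables, so our ensemble is a different one. Related
equivalences have been proposed for graphs, between Max-Cut and the
$\pm J$ spin glass \cite{ZB} and between coloring and coloring with
random permutations \cite{KZ,DMO}. In fully connected models, the
symmetry of the order parameter has been studied through the Parisi
formula \cite{BS1,Issa}. M\'ezard--Parisi formulas are now available for
several diluted models \cite{OAImp,PanMP,PanPotts}, but our argument
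does not use them.

\section{Models and results}

\subsection{Twisting a diluted model}

Let $\Omega$ be a set of $q\ge2$ colors, and let $\Gamma$ be a group of
permutations of $\Omega$, of order $m$. An \emph{interaction} is a
random function $w:\Omega^k\to[0,w_*]$, where $w_*<1$ is a constant. A
\emph{factor of type $w$} on a set $V$ is the weight
$1-w(\sigma_{i_1},\dots,\sigma_{i_k})$, formed with a fresh copy of $w$
and with indices drawn independently and uniformly from $V$.

A \emph{mixture} $B=\sum_ja_jw_j$ is a finite formal sum of
interactions, possibly of different arities, with densities $a_j\ge0$.
On $N$ spins it has $\Po(a_jN)$ factors of type $w_j$, all independent,
where $\Po(x)$ denotes a Poisson variable of mean $x$. The partition
function $Z$ is the sum over $\sigma\in\Omega^N$ of the product of the
factors, and
\[
\Phi_N(B)=\frac1N\,\EE\ln Z .
\]

For a probability vector $\rho$ on $\Omega^n$ we define
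\begin{equation}\label{Wn}
W_n(\rho)=\EE\sum_{x_1,\dots,x_k\in\Omega^n}\rho(x_1)\cdots\rho(x_k)
\prod_{l=1}^n w(x_1^l,\dots,x_k^l).
\end{equation}
We use two hypotheses.
\begin{itemize}
\item[(S)] For each $g\in\Gamma$, the function $w(gx_1,\dots,gx_k)$ has
the same law as $w$.
\item[(C)] For each $n\ge1$, $W_n$ is convex on the probability vectors
on $\Omega^n$.
\end{itemize}
Condition (C) is the usual requirement of the interpolation method
\cite{GT,FL,PT,BGT}. A mixture is \emph{admissible} if all its
interactions satisfy (S) and (C).

The \emph{twisted} interaction is
$w^\Gamma(x_1,\dots,x_k)=w(g_1x_1,\dots,g_kx_k)$, where the $g_j$ are
uniform in $\Gamma$ and independent of each other and of $w$. Let
$\Gamma$ act diagonally on $\Omega^n$ and put
\[
\bar\rho(x)=\frac1m\sum_{g\in\Gamma}\rho(gx).
\]
The polynomial (\ref{Wn}) of $w^\Gamma$ is $W_n(\bar\rho)$. Hence
$w^\Gamma$ satisfies (C) if $w$ does, and it always satisfies (S).

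\begin{theorem}\label{thm:free}
Let $w$ satisfy (S) and (C), and let $\alpha\ge0$. Then
\[
\lim_{N\to\infty}\Phi_N\big(\lambda\alpha\,w+(1-\lambda)\alpha\,w^\Gamma\big)
\]
exists and does not depend on $\lambda\in[0,1]$.
\end{theorem}

Neither hypothesis can be dropped. The Ising ferromagnet satisfies (S),
and $k$-SAT with only positive literals satisfies (C). Both always have
a configuration that violates no constraint. Their twisted versions, the
$\pm J$ spin glass and random $k$-SAT, have an extensive number of
violated constraints at large $\alpha$, so the free energies differ at
low temperature.

\subsection{Coloring}

In Eq.~(\ref{ham}) we now let the spins take $q$ values, and we let
$\Gamma$ be the group of all permutations of the colors. The
\emph{plain} problem has every $g_{a,j}$ equal to the identity. The
\emph{twisted} problem has independent uniform $g_{a,j}\in\Gamma$. For
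$q=2$ these are bicoloring and NAE-$k$-SAT.

\begin{theorem}\label{thm:energy}
Let $k\ge2$, $q\ge2$ and $\alpha\ge0$. For each $0\le\beta<\infty$, the
quantity $N^{-1}\EE\ln\sum_\sigma e^{-\beta\cH(\sigma)}$ has the same
limit in the plain and twisted problems. In both problems
$N^{-1}\min\cH$ converges in probability to the same constant
$E(\alpha)$.
\end{theorem}

\begin{theorem}\label{thm:thr}
Let $k\ge3$ and $q\ge2$. Then $\alpha_c=\sup\{\alpha:E(\alpha)=0\}$ is
finite. In both the plain and the twisted problem, the probability that
$\min\cH=0$ tends to $1$ for $\alpha<\alpha_c$ and to $0$ for
$\alpha>\alpha_c$. In particular
\begin{equation}\label{main}
\alpha_c^{\rm col}(k)=\alpha_c^{\rm NAE}(k)\qquad\text{for every }k\ge3 .
\end{equation}
Moreover, there is $c=c(k,q)>0$ such that
$E(\alpha_c+\delta)\ge c\,\delta/\ln(1/\delta)$ for $0<\delta\le1/2$.
\end{theorem}

By Eq.~(\ref{main}), both statements in Eq.~(\ref{naebounds}) hold for
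bicoloring. Theorems \ref{thm:free} and \ref{thm:energy} are proved in
Sec.~\ref{sec:T}, and Theorem \ref{thm:thr} in Sec.~\ref{sec:zero}.

\section{The free energy at positive temperature}\label{sec:T}

The idea is to cut the system into two halves and to join them by a few
auxiliary links. The colors of one half can be permuted on their own. By
convexity, it follows that biasing the links cannot lower
$\EE\ln Z$. Interpolation carries this conclusion back to the uncut
system. There, however, an antiferromagnetic bias lowers $\EE\ln Z$ at
first order unless the replicas are color symmetric.

\subsection{Interpolation}

We write $\langle\cdot\rangle$ for the Gibbs average over independent
replicas $\sigma^1,\sigma^2,\dots$. The empirical distribution of
$(\sigma_i^1,\dots,\sigma_i^n)\in\Omega^n$ over all sites $i$ is denoted
by $\rho_n$. When the sites are divided into two blocks $V_1$ and $V_2$,
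the empirical distributions over the blocks are $\rho_n^1$ and
$\rho_n^2$. The Euclidean scalar product and norm on
$\mathbb R^{\Omega^n}$ are written $(\cdot,\cdot)$ and $\|\cdot\|$. The
map $\rho\mapsto\bar\rho$ is an orthogonal projection, so that
\begin{equation}\label{pyth}
\|\rho-\bar\rho\|^2+\|\bar\rho\|^2=\|\rho\|^2\le1 .
\end{equation}

Suppose that a system contains a family of $\Po(x)$ identically
distributed factors, independent of each other and of the rest. Let
$1-w_a(\sigma)$ be one more factor of this family, and let $\EE_a$ be
the average over it. Differentiating the Poisson weights and expanding
the logarithm gives
\begin{equation}\label{deriv}
\frac{\partial}{\partial x}\EE\ln Z=\EE\ln\langle1-w_a\rangle
=-\sum_{n\ge1}\frac1n\,\EE\Big\langle\EE_a\prod_{l=1}^nw_a(\sigma^l)\Big\rangle .
\end{equation}
Both operations are justified because $0\le w_a\le w_*<1$. For a factor
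of type $w$ on the whole system the innermost average is $W_n(\rho_n)$.
For a factor on the block $V_j$ it is $W_n(\rho_n^j)$.

We recall the standard merging argument \cite{GT,BGT}. Let $B$ be
admissible, and let $B_n$ be the sum of its polynomials (\ref{Wn})
weighted by their densities. Take blocks of sizes $N_1+N_2=N$. Place the
mixture $sB$ on the whole system and the mixture $(1-s)B$ on each block.
By Eq.~(\ref{deriv}) and (C),
\begin{equation}\label{merge}
\frac{d}{ds}\EE\ln Z=\sum_{n\ge1}\frac1n\,
\EE\big\langle N_1B_n(\rho_n^1)+N_2B_n(\rho_n^2)-NB_n(\rho_n)\big\rangle\ge0 .
\end{equation}
This remains true in the presence of further independent factors whose
law does not depend on $s$. Without them, it shows that $N\Phi_N(B)$ is
superadditive. Since $\Phi_N\le\ln q$, the limit
$\Phi(B)=\lim_N\Phi_N(B)$ exists for every admissible $B$.

\subsection{Probes and a doubling inequality}

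Let $b=(b_g)_{g\in\Gamma}\in[1,2]^\Gamma$. A \emph{probe} of strength
$b$ between the sites $i$ and $j$ carries a uniform label $g\in\Gamma$
and has weight
\[
\exp\big(-b_g\one\{\sigma_i=g\sigma_j\}\big)
=1-u(b_g)\one\{\sigma_i=g\sigma_j\},\qquad u(x)=1-e^{-x}.
\]
Fix $0<h\le1$. We use a biased and an unbiased strength with the same
average over $g$:
\[
b^+_g=1+h\,\one\{g=\mathrm{id}\},\qquad b^0_g=1+\frac hm .
\]
The corresponding pair interactions are called $P^+$ and $P^0$. Suppose
that $i$ and $j$ are drawn independently from sets with empirical
distributions $\rho$ and $\rho'$. The innermost average in
Eq.~(\ref{deriv}) is then
$m^{-1}\sum_gu(b_g)^n\sum_x\rho(gx)\rho'(x)$. In the two cases this
equals
\begin{align}
P_n^0(\rho,\rho')&=u(1+h/m)^n\,(\bar\rho,\bar\rho'),\label{P0}\\
P_n^+(\rho,\rho')&=u(1)^n\,(\bar\rho,\bar\rho')
+\frac{u(1+h)^n-u(1)^n}{m}\,(\rho,\rho').\label{Pplus}
\end{align}
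Both are positive semidefinite symmetric bilinear forms, so $P^0$ and
$P^+$ satisfy (C). They also satisfy (S). Indeed, applying one
permutation to both spins conjugates the label, and conjugation
preserves the uniform law and fixes the identity.

\begin{lemma}\label{lem:double}
For every admissible mixture $B$, every $\varepsilon>0$ and every $N$,
\[
\Phi_{2N}(B+2\varepsilon P^+)\ \ge\ \Phi_N(B+\varepsilon P^++\varepsilon P^0).
\]
\end{lemma}

\begin{pf}
Take two blocks $V_1,V_2$ of $N$ sites, and place an independent copy of
$B+\varepsilon P^+$ on each. Add $\Po(2\varepsilon N)$ \emph{crossing}
probes of strength $b$, each with $i$ uniform in $V_1$ and $j$ uniform
in $V_2$. Let $G(b)=(2N)^{-1}\EE\ln Z$ for this system. We show that
\[
\Phi_N(B+\varepsilon P^++\varepsilon P^0)\le G(b^0)\le G(b^+)
\le\Phi_{2N}(B+2\varepsilon P^+).
\]

\emph{First inequality.} Keep the two copies of $B+\varepsilon P^+$. Use
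$\Po(2s\varepsilon N)$ crossing probes of strength $b^0$, together with
$\Po((1-s)\varepsilon N)$ factors of type $P^0$ on each block. At $s=0$
we have two independent copies of $B+\varepsilon P^++\varepsilon P^0$,
and at $s=1$ we have the system defining $G(b^0)$. By
Eq.~(\ref{deriv}),
\[
\frac d{ds}\EE\ln Z=\varepsilon N\sum_{n\ge1}\frac1n\,
\EE\big\langle P_n^0(\rho_n^1-\rho_n^2,\rho_n^1-\rho_n^2)\big\rangle\ge0 .
\]
A comparison of this kind is used for balanced multi-species models in
Ref.~\cite{BS2}.

\emph{Second inequality.} The law of the positions and labels of the
crossing probes does not depend on $b$. For fixed disorder, $Z$ is a sum
of exponentials of affine functions of $b$. Hence $G$ is convex.

Fix $\gamma\in\Gamma$, and substitute $\gamma\sigma_j$ for $\sigma_j$ at
every $j\in V_2$ in the sum defining $Z$. The factors inside $V_1$ are
untouched, and those inside $V_2$ keep their law by (S). A crossing
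probe with label $g$ acquires the label $g\gamma$, which is again
uniform, and it keeps the coefficient $b_g$. Therefore
$G(b)=G(b^{(\gamma)})$, where $b^{(\gamma)}_g=b_{g\gamma^{-1}}$. The
average of $(b^+)^{(\gamma)}$ over $\gamma$ is $b^0$. Jensen's
inequality gives
\[
G(b^0)\le\frac1m\sum_{\gamma\in\Gamma}G\big((b^+)^{(\gamma)}\big)=G(b^+).
\]

\emph{Third inequality.} On $2N$ sites, the mixture $2\varepsilon P^+$
has $\Po(4\varepsilon N)$ probes. They split into four independent
families of $\Po(\varepsilon N)$ probes, according to the blocks of $i$
and $j$. Exchanging $i$ and $j$ amounts to inverting the label, and
$b^+_g=b^+_{g^{-1}}$. These probes therefore have the same law as the
crossing probes and the two copies of $\varepsilon P^+$ in the system
defining $G(b^+)$. It remains to merge the two copies of $B$. By
Eq.~(\ref{merge}) this does not decrease $\EE\ln Z$.
\end{pf}

\subsection{Color symmetry of the replicas}

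For $s\in[0,1]$ consider the admissible mixture
\[
B^s=B+(1+s)\varepsilon P^++(1-s)\varepsilon P^0
\]
on $N$ sites. We measure its asymmetry by
\[
D_N(B,s)=\sum_{n\ge1}u(1)^{n-1}\,\EE\big\langle\|\rho_n-\bar\rho_n\|^2\big\rangle .
\]
By Eq.~(\ref{pyth}), $0\le D_N\le e$.

\begin{lemma}\label{lem:sym}
For every admissible $B$, every $\varepsilon>0$ and every $0<h\le1$,
\[
\limsup_{N\to\infty}\int_0^1D_N(B,s)\,ds\le e^6h .
\]
\end{lemma}

\begin{pf}
Equations (\ref{pyth}), (\ref{P0}) and (\ref{Pplus}) give
\[
P_n^+(\rho,\rho)-P_n^0(\rho,\rho)
=\frac{u(1+h)^n-u(1)^n}{m}\,\|\rho-\bar\rho\|^2+r_n\|\bar\rho\|^2,
\]
where
\[
r_n=\frac1m\,u(1+h)^n+\Big(1-\frac1m\Big)u(1)^n-u(1+h/m)^n .
\]
On the interval $[1,2]$ we have $(u^n)'\ge n\,u(1)^{n-1}e^{-2}$. Since
$e^{-x}\le u(x)$ there, we also have $|(u^n)''|\le n^2u(2)^{n-1}$. In
the Taylor expansion of $r_n$ about $1+h/m$ the first order cancels, so
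that
\[
|r_n|\le\frac{h^2}{2m}\,n^2u(2)^{n-1},\qquad
\sum_{n\ge1}\frac{|r_n|}{n}\le\frac{e^4h^2}{2m}.
\]
Equation (\ref{deriv}) now yields
\[
\frac d{ds}\Phi_N(B^s)
=-\varepsilon\sum_{n\ge1}\frac1n\,
\EE\big\langle P_n^+(\rho_n,\rho_n)-P_n^0(\rho_n,\rho_n)\big\rangle
\le\frac{\varepsilon h}{m}\Big(\frac{e^4h}{2}-e^{-2}D_N(B,s)\Big).
\]
We integrate over $s$ and let $N\to\infty$. The left side tends to
$\Phi(B^1)-\Phi(B^0)$, which is nonnegative by Lemma \ref{lem:double}.
The claim follows.
\end{pf}

\subsection{Proof of Theorem \ref{thm:free}}

The mixture $B_\lambda=\lambda\alpha w+(1-\lambda)\alpha w^\Gamma$ is
admissible, so $\Phi(B_\lambda)$ exists. This is the path used in
Ref.~\cite{Zakharov} to obtain the inequality between the thresholds. We
follow it in the presence of the probes. By Eq.~(\ref{deriv}),
\begin{equation}\label{dlambda}
\frac{\partial}{\partial\lambda}\Phi_N(B_\lambda^s)
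=-\alpha\sum_{n\ge1}\frac1n\,\EE\big\langle W_n(\rho_n)-W_n(\bar\rho_n)\big\rangle .
\end{equation}
From Eq.~(\ref{Wn}), $W_n$ takes values in $[0,w_*^n]$ and is
$kw_*^n$-Lipschitz in the $\ell^1$ norm. Thus
\[
|W_n(\rho)-W_n(\bar\rho)|\le w_*^n\min\{1,\,kq^{n/2}\|\rho-\bar\rho\|\}.
\]
Since $D_N$ is bounded, Lemma \ref{lem:sym} and Fatou's lemma give
\[
\limsup_{N\to\infty}\int_0^1\!\!\int_0^1D_N(B_\lambda,s)\,ds\,d\lambda\le e^6h .
\]
By the Cauchy--Schwarz inequality, the upper limit of the same double
integral of $\EE\langle\|\rho_n-\bar\rho_n\|\rangle$ is at most
$e^3u(1)^{(1-n)/2}\sqrt h$.

The probes have total density $2\varepsilon$, and each changes $\ln Z$
by at most $2$. Hence
$|\Phi_N(B_\lambda^s)-\Phi_N(B_\lambda)|\le4\varepsilon$. Integrating
Eq.~(\ref{dlambda}) over $s\in[0,1]$ and between any two values
$\lambda,\lambda'$, we obtain
\[
|\Phi(B_\lambda)-\Phi(B_{\lambda'})|\le8\varepsilon
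+\alpha\sum_{n\ge1}\frac{w_*^n}{n}
\min\big\{1,\ ke^3q^{n/2}u(1)^{(1-n)/2}\sqrt h\big\}.
\]
The left side depends on neither $h$ nor $\varepsilon$. The series tends
to zero with $h$ by dominated convergence. Letting $h\to0$ and
$\varepsilon\to0$ proves the theorem. \hfill$\square$

\subsection{Energy density: proof of Theorem \ref{thm:energy}}

The plain problem at inverse temperature $\beta$ corresponds to
\[
w(x_1,\dots,x_k)=u(\beta)\,\one\{x_1=\dots=x_k\},\qquad
W_n(\rho)=u(\beta)^n\sum_{x\in\Omega^n}\rho(x)^k .
\]
Both (S) and (C) hold, and $w^\Gamma$ gives the twisted problem.

The ensemble of Eq.~(\ref{ham}) has a fixed number of hyperedges, each
on distinct vertices. It can be coupled to the Poissonian ensemble so
that they differ in $O(\sqrt N)$ hyperedges on average: the number of
hyperedges fluctuates by $O(\sqrt N)$, and on average $O(1)$ of them
have a repeated index. Each hyperedge changes $\ln Z$ by at most
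$\beta$. Theorem \ref{thm:free} therefore gives a common limit
$\Phi(\alpha,\beta)$ for the two problems.

We have $0\le\beta^{-1}\ln Z+\min\cH\le\beta^{-1}N\ln q$. Letting first
$N\to\infty$ and then $\beta\to\infty$ shows that
$N^{-1}\EE\min\cH$ converges in both problems to
\[
E(\alpha)=-\lim_{\beta\to\infty}\Phi(\alpha,\beta)/\beta .
\]
Replacing one hyperedge changes $\min\cH$ by at most one. The bounded
differences inequality then gives convergence in probability.
\hfill$\square$

\subsection{Odd multi-overlaps}

For Ising spins let $R_n=N^{-1}\sum_i\sigma_i^1\cdots\sigma_i^n$. The
odd $R_n$ measure the skewness discussed in the Introduction. They
vanish once a negligible fraction of the hyperedges has been twisted.

\begin{corollary}\label{cor:odd}
Let $q=2$, $k\ge2$, $\alpha>0$ and $0<\beta<\infty$. There is a sequence
$\lambda_N\to1$ such that, in the coloring mixture $B_{\lambda_N}$,
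$\EE\langle R_n^2\rangle\to0$ for every odd $n$.
\end{corollary}

\begin{pf}
Equation (\ref{dlambda}) also holds without probes, and its integral
over $\lambda$ tends to zero by Theorem \ref{thm:free}. Here $W_n$ is
strictly convex and invariant under $\Gamma$. The continuous function
$W_n(\rho)-W_n(\bar\rho)$ is therefore nonnegative, and it vanishes only
if $\rho=\bar\rho$. For odd $n$, the equality $\rho_n=\bar\rho_n$
implies $R_n=0$. By compactness of the simplex,
$\int_0^1\EE\langle R_n^2\rangle\,d\lambda\to0$ for each odd $n$. So
$d_N=\int_0^1\sum_{n\ \rm odd}2^{-n}\EE\langle R_n^2\rangle\,d\lambda$
tends to zero. Choose $\lambda_N\in[1-\sqrt{d_N},1]$ at which the
integrand is at most $\sqrt{d_N}$.
\end{pf}

\section{The COL/UNCOL transition}\label{sec:zero}

A vanishing energy density still allows $o(N)$ violated hyperedges. To
prove Theorem \ref{thm:thr} we must show that they disappear when the
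density is lowered slightly. For $k$-SAT this was done in
Refs.~\cite{OAIcomp,PanSAT}, by bounding the time gained from the
deletion of a variable. The comparison between constraints of different
lengths used there goes back to Friedgut \cite{Friedgut} and Carenini
\cite{Carenini}. We follow the same general plan for coloring, with a
recursion that gives an exponential bound on the time gained.

Throughout this section $k\ge3$ and $\Omega=\mathbb Z_q$, and $N$ is
large. The problem may be plain or twisted. Constants $C$ depend only on
$k$ and $q$.

\subsection{The hyperedge process}

Let $\Lambda$ be the law of one hyperedge of Eq.~(\ref{ham}), that is,
of an ordered tuple of distinct vertices together with its permutations.
Hyperedges arrive as a Poisson process of rate one. For
$V\subset\{1,\dots,N\}$ and $\sigma\in\Omega^V$, let $H_t^V(\sigma)$
count the violated hyperedges inside $V$ that have arrived by time $t$.
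For $1\le r\le N$ put
\[
\tau_r^V=\inf\{t:\min H_t^V\ge r\}.
\]
A set $U$ of \emph{pins} prescribes the colors of $|U|$ distinct
vertices of $V$. Restricting the minimum to the colorings that respect
$U$ defines a time $\tau_r^{V,U}\le\tau_r^V$. We omit $V$ when it is the
whole vertex set.

Put $\eta(\kappa)=(\kappa/q)^k/2$. For fixed $\kappa>0$ and large $N$ we
have the following fact.
\begin{itemize}
\item[(F)] For any coloring of a set of at least $\kappa N$ vertices,
the violated hyperedges inside that set have $\Lambda$-measure at least
$\eta(\kappa)$.
\end{itemize}
In the plain problem this holds because some color class has at least
$\kappa N/q$ vertices. In the twisted problem, every tuple is violated
with probability $q^{1-k}$.

Let $\eta_0=\eta(1/2)$ and $A=4\ln(2q)/\eta_0$. We have
$\PP(\Po(x)<r)\le2^re^{-x/2}$. By (F) and a union bound over colorings,
for $|V|\ge N/2$,
\begin{equation}\label{first}
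\PP(\tau_r^V>t)\le(2q)^Ne^{-\eta_0t/2}\le e^{-\eta_0t/4}
\qquad(t\ge AN).
\end{equation}

\subsection{The cost of pinning}

\begin{lemma}\label{lem:pin}
There are $\theta>0$ and $C$, depending only on $k$ and $q$, with the
following property. Let $\chi(x)=\min\{e^{\theta x},N^2\}$. For every
$1\le r\le N$ and every deterministic set $U$ of pins,
\[
\EE\,\chi(\tau_r-\tau_r^U)\le C\,2^{|U|}.
\]
\end{lemma}

\begin{pf}
Set $\kappa=1/(60kA)$ and $\eta=\eta(\kappa)\le\eta_0$. Choose
$0<\theta<\eta$ such that $kA\theta/(\eta-\theta)\le1/10$. The function
$\chi$ is absolutely continuous, with $0\le\chi'\le\theta\chi$ and
$\chi(x+y)\le e^{\theta y}\chi(x)$ for $x,y\ge0$. We fix $r$ and drop it
from the notation. For $N/2\le n\le N$ let
\[
c_n=\max_{|V|=n}\ \max_U\ 2^{-|U|}\,\EE\,\chi(\tau^V-\tau^{V,U}).
\]
Since $c_n\le N^2$, the lemma follows by iterating
\begin{equation}\label{rec}
c_{n+1}\le\tfrac34\,c_n+C\qquad(N/2\le n<N).
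\end{equation}
We prove Eq.~(\ref{rec}) in four steps.

\emph{Step 1: removing a pinned vertex.} The empty set of pins
contributes $1$ to the maximum. So let $|V'|=n+1$, and let $U'$ consist
of $j+1$ pins, one of which gives the vertex $v$ the color $x$. Remove
$v$ to obtain $V$ and $U$, and write $\tau=\tau^V$.

Consider a hyperedge inside $V'$ that contains $v$ and arrives by time
$AN$. Let $i,i'$ be its first two vertices other than $v$; they exist
because $k\ge3$. If the hyperedge is violated when $\sigma_v=x$, then
$\sigma_i=y$ and $\sigma_{i'}=y'$, where $y$ and $y'$ are determined by
$x$ and by the permutations. We replace the hyperedge by the
\emph{penalty} $\one\{\sigma_i=y,\ \sigma_{i'}=y'\}$, which is added to
the energy from time zero.

The number of penalties is Poissonian with mean $d\le kA$. They are
independent of each other and of the process inside $V$. In each of them
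$(i,i')$ is a uniform pair of distinct vertices of $V$, and $y,y'$ are
independent samples of a law $\nu$. This law is the point mass at $x$ in
the plain problem, and it is uniform in the twisted problem.

For $s\in[0,1]$ let $X_s$ consist of the following, sampled
independently of each other and of the process inside $V$:
\begin{itemize}
\item the pins $U$;
\item $\Po((1-s)d)$ penalties;
\item at each vertex of $V$ not pinned by $U$, with probability
$1-e^{-s/(10n)}$, a pin to the color $y+1$, where $y$ has law $\nu$.
\end{itemize}
For $X=X_s$, let $H_t^X$ be $H_t^V$ plus the penalties, restricted to
the colorings that respect the pins. Let $\tau^X\le\tau$ be the first
time $t\ge0$ at which $\min H_t^X\ge r$, and put
$F(s)=\EE\,\chi(\tau-\tau^{X_s})$.

We always have $\tau^{V'}\le\tau$. If $\tau\le AN$, then extending
colorings by $\sigma_v=x$ shows that $\tau^{V',U'}\ge\tau^{X_0}$. By
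Eq.~(\ref{first}),
\begin{equation}\label{end0}
\EE\,\chi(\tau^{V'}-\tau^{V',U'})\le F(0)+N^2\,\PP(\tau>AN)\le F(0)+1 .
\end{equation}
The number $J_s$ of pins in $X_s$ is $j$ plus a binomial variable of
mean at most $1/10$. There are no penalties at $s=1$, so
\begin{equation}\label{end1}
F(1)\le c_n\,\EE\,2^{J_1}\le e^{1/10}\,2^jc_n,\qquad
\EE J_s^2\le(j+1)^2 .
\end{equation}

\emph{Step 2: exchanging penalties for pins.} Adding a pin or a penalty
$\pi$ to $X$ increases $\chi(\tau-\tau^X)$ by
\begin{equation}\label{incr}
\int_0^{\tau^X}\one\{\min H_t^{X+\pi}\ge r\}\,\chi'(\tau-t)\,dt .
\end{equation}
For $t<\tau^X$ we define a frozen set $K_t$. If $\min H_t^X=r-1$, it
consists of the vertices that have the same color in all minimizers.
Otherwise it is empty. For $i\in K_t$ let $z_i$ be the $\nu$-probability
of that color, and set $z_i=0$ for $i\notin K_t$.

A random penalty raises the minimum to $r$ with probability
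\[
Q_t=\frac1{n(n-1)}\sum_{i\ne i'}z_iz_{i'} .
\]
A random pin at an unpinned vertex $i$ raises the minimum to $r$ or more
with probability at least $z_i$. Let $p_t$ be the sum of $z_i/n$ over
the unpinned vertices. As $s$ grows, the mean number of penalties
decreases at rate $d$, and each unpinned vertex becomes pinned at rate
$1/(10n)$. By Eq.~(\ref{incr}),
\[
-F'(s)\le\EE\int_0^{\tau^X}\Big(d\,Q_t-\frac{p_t}{10}\Big)\chi'(\tau-t)\,dt .
\]
We separate the pairs of pinned vertices from the other pairs, and use
$n-1\ge N/3$. This gives
\[
Q_t\le\frac{6|K_t|}{N}\,p_t+\frac{9J_s^2}{N^2}.
\]
If $|K_t|<\kappa N$, the choice of $\kappa$ implies
$d\,Q_t-p_t/10\le9kAJ_s^2/N^2$. In the remaining case we use
$d\,Q_t\le kA$. Since $\int_0^\infty\chi'\le N^2$ and
$\chi'\le\theta\chi$, we obtain
\begin{equation}\label{diffineq}
-F'(s)\le9kA(j+1)^2+kA\theta\,I,\qquad
I=\EE\int_0^{\tau^X}\one\{|K_t|\ge\kappa N\}\,\chi(\tau-t)\,dt .
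\end{equation}

\emph{Step 3: a large frozen set does not last.} We claim that
$(\eta-\theta)I\le F(s)$. Let $\Lambda_V$ be the restriction of
$\Lambda$ to the hyperedges inside $V$. Its total mass $\ell$ is at
least $\eta$. We identify a hyperedge $a$ with the indicator that it is
violated.

For an energy function $H$ on $\Omega^V$, let $T(H)$ be the time that a
fresh hyperedge process, added to $H$, needs to bring the minimum to $r$
or more. Put $\Psi(H)=\EE\,\chi(T(H))$. Clearly $\Psi(H+a)\le\Psi(H)$.
If $\min H<r$, then $T(H)$ is an exponential time of rate $\ell$ plus an
independent time distributed as $T(H+a)$, where $a$ has law
$\Lambda_V/\ell$. Using $\chi(x+y)\le e^{\theta y}\chi(x)$ we find
\[
\int\Psi(H+a)\,\Lambda_V(da)\ge(\ell-\theta)\Psi(H).
\]
Let $\cK$ be a set of hyperedges with $\Lambda_V(\cK)\ge\eta$. Its
complement contributes at most $(\ell-\eta)\Psi(H)$ to this integral.
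Therefore
\begin{equation}\label{psi}
\int_{\cK}\Psi(H+a)\,\Lambda_V(da)\ge(\eta-\theta)\Psi(H).
\end{equation}

Condition on $X$. For $t<\tau^X$ let $\cK_t$ be the set of hyperedges
inside $V$ whose arrival would raise $\min H_t^X$ to $r$. If
$|K_t|\ge\kappa N$, this set contains all hyperedges inside $K_t$ that
are violated by the frozen colors. Then $\Lambda_V(\cK_t)\ge\eta$ by
(F). The Markov property and the compensation formula for the Poisson
process give
\begin{align*}
F(s)&\ge\EE\big[\chi(\tau-\tau^X)\,\one\{\tau^X>0\}\big]
=\EE\int_0^{\tau^X}\!\int_{\cK_t}\Psi(H_t^V+a)\,\Lambda_V(da)\,dt\\
&\ge(\eta-\theta)\,\EE\int_0^{\tau^X}\one\{|K_t|\ge\kappa N\}\,\Psi(H_t^V)\,dt
=(\eta-\theta)\,I .
\end{align*}
The last equality holds because, on $\{t<\tau^X\}$, $\Psi(H_t^V)$ is the
conditional expectation of $\chi(\tau-t)$ given $X$ and the process up
to time $t$.

\emph{Step 4: closing the recursion.} By Eq.~(\ref{diffineq}), Step 3
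and the choice of $\theta$, we have $-F'\le F/10+9kA(j+1)^2$. Hence
$F(0)\le e^{1/10}[F(1)+9kA(j+1)^2]$. With Eqs.~(\ref{end0}) and
(\ref{end1}),
\[
2^{-(j+1)}\,\EE\,\chi(\tau^{V'}-\tau^{V',U'})
\le\frac{e^{1/5}}{2}\,c_n+C\,\frac{(j+1)^2}{2^j}.
\]
Since $e^{1/5}/2<3/4$ and $(j+1)^2/2^j$ is bounded, Eq.~(\ref{rec})
follows.
\end{pf}

\subsection{The spacing between energy jumps}

\begin{lemma}\label{lem:space}
For $1\le R\le N$ we have $\EE(\tau_R-\tau_1)\le CR\ln(2eN/R)$.
\end{lemma}

\begin{pf}
Fix $1\le r<N$ and $x\ge0$. Call an arrival \emph{costly} if it occurs
by time $AN$ and its removal increases $\tau_r$ by more than $x$.

Any given hyperedge can be satisfied by a set $U$ of two pins. Adding
that hyperedge at any time therefore lowers $\tau_r$ at most to
$\tau_r^U$. By the Mecke formula for the Poisson process, Lemma
\ref{lem:pin} and Markov's inequality, the expected number of costly
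arrivals is at most
\[
AN\max_{|U|=2}\PP(\tau_r-\tau_r^U>x)\le CN\,(e^{-\theta x}+N^{-2}).
\]

Let $\sigma$ be a ground state just before $\tau_{r+1}$. It violates
exactly $r$ of the hyperedges that arrive before $\tau_{r+1}$. If one of
these $r$ is removed, $\sigma$ has energy at most $r-1$ at all times
before $\tau_{r+1}$. Thus, if $\tau_{r+1}-\tau_r>x$ and
$\tau_{r+1}\le AN$, there are at least $r$ costly arrivals. It follows
that
\[
\PP(\tau_{r+1}-\tau_r>x,\ \tau_{r+1}\le AN)
\le\min\Big\{1,\ \frac{CN}{r}\,(e^{-\theta x}+N^{-2})\Big\}.
\]
We integrate over $0\le x\le AN$, and use Eq.~(\ref{first}) on the event
$\tau_{r+1}>AN$. The result is $\EE(\tau_{r+1}-\tau_r)\le C\ln(2N/r)$.
Summing over $r<R$ proves the lemma.
\end{pf}

\subsection{Proof of Theorem \ref{thm:thr}}

The function $E$ is nondecreasing and $1$-Lipschitz, with $E(0)=0$. By
time $\alpha N$ the number of arrivals is $\alpha N+O(\sqrt N)$ in
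probability. Theorem \ref{thm:energy} therefore gives
$N^{-1}\min H_{\alpha N}\to E(\alpha)$ in probability. Equation
(\ref{first}) with $r=N$ shows that $E(A)\ge1$. Hence $\alpha_c\le A$,
and $E(\alpha_c)=0$ by continuity.

If $\alpha>\alpha_c$, then $E(\alpha)>0$, so that
$\PP(\tau_1\le\alpha N)\to1$. Now let $\alpha<\alpha_c$. Fix $0<x<1$ and
put $R=\lceil xN\rceil$. Since $E(\alpha_c)=0$, we have
$\PP(\tau_R>\alpha_cN)\to1$. By Lemma \ref{lem:space} and Markov's
inequality,
\[
\limsup_{N\to\infty}\PP(\tau_1\le\alpha N)
\le\limsup_{N\to\infty}\PP\big(\tau_R-\tau_1>(\alpha_c-\alpha)N\big)
\le\frac{Cx\ln(2e/x)}{\alpha_c-\alpha}.
\]
Letting $x\to0$, we conclude that $\tau_1/N\to\alpha_c$ in probability.
By the law of large numbers for the Poisson process, the number of
hyperedges present at time $\tau_1$, divided by $N$, has the same limit.
This is the threshold statement for $M=\lfloor\alpha N\rfloor$. The
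number $\alpha_c$ is defined through $E$, which is common to the plain
and twisted problems. This proves Eq.~(\ref{main}).

Finally let $0<\delta\le1/2$, so that $0<E(\alpha_c+\delta)\le1/2$. Take
$E(\alpha_c+\delta)<x<1$ and $R=\lceil xN\rceil$. With probability
tending to one, $\tau_R>(\alpha_c+\delta)N$, while
$\tau_1/N\to\alpha_c$. Lemma \ref{lem:space} gives
$\delta\le Cx\ln(2e/x)$. Letting $x$ decrease to $E(\alpha_c+\delta)$
and inverting this inequality, we obtain
$E(\alpha_c+\delta)\ge c\,\delta/\ln(1/\delta)$. \hfill$\square$

\section{Conclusions}

We have shown that the absence of random signs in hypergraph bicoloring
has no effect on its free energy density, its ground-state energy
density or its threshold. For every $k\ge3$ the picture is the
following:
\begin{itemize}
\item at every density and positive temperature, bicoloring and
NAE-$k$-SAT have the same free energy density;
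\item they have the same ground-state energy density, and both become
unsatisfiable exactly where it becomes positive;
\item for $k=3$ the bicoloring threshold is at least $1.514$, by
Eq.~(\ref{naebounds}), so the instability found in Ref.~\cite{CNRZ} at
$\alpha_s=3/2$ lies strictly inside the colorable phase;
\item for large $k$ the bicoloring threshold is
$2^{k-1}\ln2-\frac12\ln2-\frac14+o_k(1)$;
\item at a small distance $\delta$ above the threshold the energy
density is at least of order $\delta/\ln(1/\delta)$. This excludes the
quadratic onset that would follow from extrapolating the finite-size
collapse of Ref.~\cite{CNRZ} to large values of
$(\alpha-\alpha_c)N^{1/2}$.
\end{itemize}

The symmetry in Corollary \ref{cor:odd} concerns distributions over the
sites. It is weaker than the symmetry of each single survey, which is
assumed in the one-step calculation of Ref.~\cite{CNRZ}. Our results
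therefore do not decide whether the value $2.105$ is exact. They show
that any correction to it is also a correction for NAE-3-SAT.

For graphs, Theorem \ref{thm:energy} identifies the Max-Cut density of
the sparse Erd\H{o}s--R\'enyi graph with the maximal density of
satisfied bonds in the $\pm J$ spin glass. It gives the analogous
statement for $q$ colors and random permutations. We have not proved the
equality of the exact colorability thresholds for $k=2$, conjectured in
Ref.~\cite{DMO}, because Step 1 of Lemma \ref{lem:pin} needs $k\ge3$.
Nor have we compared the numbers of exact solutions, which would require
exchanging the limits $N\to\infty$ and $\beta\to\infty$ in the entropy.

\end{document}
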